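# A Short Convergence Proof for Block Coordinate Regularization by Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block coordinate regularization by denoising (BC-RED), which recovers a vector from noisy data by updating one random block at a time, with a denoiser acting as the prior. The main theorem of Sun, Liu, and Kamilov gives this method an $O(1/t)$ residual bound for step-sizes set by the block Lipschitz constants of the data-fidelity gradient. That theorem is false as printed, so it cannot be proved at its literal strength. Two explicit examples show that block nonexpansiveness of the denoiser is too weak, and that the global Lipschitz constant must enter the bound. We prove the corrected theorem, for nonexpansive denoisers and the entire original range of step-sizes, in three elementary steps. The bound is sharp up to a factor of two. A fourth step recovers the printed bound exactly when the global and block constants agree.

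## I. Introduction

Many methods for estimating $x\in\mathbb R^n$ from noisy measurements describe the prior only through a denoiser $\mathsf D:\mathbb R^n\to\mathbb R^n$. Plug-and-play priors [2] and regularization by denoising (RED) [3], [4] are the leading examples. To handle large $n$, Sun, Liu, and Kamilov [1] introduced BC-RED, which changes a single block of $x$ per iteration. Their main result [1, Theorem 1] has two attractive features. The denoiser need not come from any regularization function, and the step-size is limited only by block Lipschitz constants, which can be far smaller than the global one.

The argument in [1] builds a block version of the calculus of averaged and cocoercive operators. It then applies an inequality, established for two points that differ in one block, to an iterate and a solution, which may differ in all blocks. This step cannot be repaired without changing the statement.

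This paper contains two results. The first is a corrected theorem that retains both features above. Its proof replaces the operator calculus by one potential function and the inequality
$$\|p\|^2+p^{\mathsf T}q+\|q\|^2\ge \tfrac34\|p+q\|^2 .$$
The corrected theorem falls short of the printed claim in two ways: it assumes a nonexpansive denoiser, and its numerator contains the global Lipschitz constant, with an extra factor of at most two. The second result shows that the claim stays false if only the assumption, or only the numerator, is changed. We do not address the separate result on proximal denoisers in [1, Theorem 2].

## II. Background

Given a data-fidelity term $g$ and a parameter $\tau>0$, RED seeks a zero of
$$\mathsf G(x):=\nabla g(x)+\tau\,(x-\mathsf D(x)).\tag{1}$$

The usual analysis of randomized block methods for such equations shows that the squared distance to a solution decreases in expectation [5]–[7]. For (1), it requires cocoercivity of $\nabla g$ (the Baillon–Haddad inequality) and a step-size governed by the global Lipschitz constant $L$ of $\nabla g$. The closest result for RED is [8, Theorem 1]. With zero delay, a nonexpansive denoiser, and step-size $\gamma\le 1/(L+2\tau)$, it gives
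$$\min_{0\le k<t}\mathbb E\|\mathsf G(x^k)\|^2\le \frac{2b(L+2\tau)}{\gamma t}R_0^2$$
in the notation introduced below. Our three-step proof yields this bound on the larger step-size range of [1], and it does not use cocoercivity of $\nabla g$.

Longer steps are well understood for minimization. Nesterov [9] and Lu and Xiao [10] analyze them with a potential that adds the objective gap to a squared distance. Fercoq and Bianchi [11, Section 2.6] use a rank-one quadratic to show that the expected squared distance alone can increase, and they analyze their primal-dual method with a Bregman-type potential instead. The form of our potential and the rank-one quadratic in our second example come from these works. What we add is a weighting of the potential under which an arbitrary nonexpansive denoiser is handled by completing one square.

## III. Block Coordinate RED

Split $x=(x_1,\dots,x_b)$ into $b\ge1$ blocks $x_i\in\mathbb R^{n_i}$, and let $\mathsf U_i:\mathbb R^{n_i}\to\mathbb R^n$ insert a vector as the $i$th block, with zeros elsewhere. For $\mathsf T:\mathbb R^n\to\mathbb R^n$, write $\mathsf T_i:=\mathsf U_i^{\mathsf T}\mathsf T$, and likewise $\nabla_i:=\mathsf U_i^{\mathsf T}\nabla$. All norms are Euclidean.

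From a fixed $x^0$ and a step-size $\gamma>0$, BC-RED computes
$$x^k=x^{k-1}-\gamma\,\mathsf U_{i_k}\mathsf G_{i_k}(x^{k-1}),\qquad k\ge1,\tag{2}$$
where the indices $i_k$ are independent and uniform on $\{1,\dots,b\}$. Each $x^k$ takes finitely many values, so every expectation below is a finite sum.

As in [1], $\mathsf T_i$ is called *block $\lambda$-Lipschitz* if
$$\|\mathsf T_i(x)-\mathsf T_i(y)\|\le\lambda\|x_i-y_i\|\tag{3}$$
whenever $x$ and $y$ agree outside block $i$. It is *block nonexpansive* if this holds with $\lambda=1$.

## IV. Convergence Analysis and Its Limits

We first state the corrected convergence theorem, and then show why the corrections are needed.

### A. Fixed Point Convergence

The three assumptions of [1] are the following.

**Assumption 1.** *The operator $\mathsf G$ has a zero, and every zero $x^*$ satisfies $\|x^0-x^*\|\le R_0$.*

Our proof uses this bound for only one zero.

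**Assumption 2.** *The function $g$ is convex and of class $C^1$, and each $\nabla_i g$ is block $L_i$-Lipschitz for some $L_i>0$.*

Put $L_{\max}:=\max_iL_i$, and let $L\ge L_{\max}$ be a global Lipschitz constant of $\nabla g$. One can always take $L\le bL_{\max}$ (Appendix C).

**Assumption 3.** *Each $\mathsf D_i$ is block nonexpansive.*

Under Assumptions 1–3, Theorem 1 of [1] asserts that for $0<\gamma\le1/(L_{\max}+2\tau)$ and $t\ge1$,
$$\mathbb E\Big[\min_{1\le k\le t}\|\mathsf G(x^{k-1})\|^2\Big]\le\mathbb E\Big[\frac1t\sum_{k=1}^t\|\mathsf G(x^{k-1})\|^2\Big]\le\frac{b(L_{\max}+2\tau)}{\gamma t}R_0^2.\tag{4}$$

Assumption 3 puts no restriction on how $\mathsf D_i$ depends on the other blocks. We replace it by the condition used in [8].

**Assumption 3′.** *For all $x,y\in\mathbb R^n$, $\ \|\mathsf D(x)-\mathsf D(y)\|\le\|x-y\|$.*

This holds for the proximal denoisers and the $1$-Lipschitz networks considered in [1]. For denoisers that act on each block separately, it is equivalent to Assumption 3. We use it only with $y=x^*$.

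**Theorem 1.** *Let Assumptions 1, 2, and 3′ hold, and let $0<\gamma\le1/(L_{\max}+2\tau)$. For every $t\ge1$, the iterates (2) satisfy*
$$\mathbb E\Big[\min_{1\le k\le t}\|\mathsf G(x^{k-1})\|^2\Big]\le\mathbb E\Big[\frac1t\sum_{k=1}^t\|\mathsf G(x^{k-1})\|^2\Big]\le C\,\frac{b(L+2\tau)}{\gamma t}R_0^2\tag{5}$$
*with $C=2$. If $\gamma\le1/(L+2\tau)$, then (5) holds with $C=1$.*

The proof is in Appendix A. When $L=L_{\max}$, Theorem 1 gives (4) with its exact constant and step-size range. In particular, it contains the whole printed theorem for $b=1$.

It also contains the printed theorem under the reading on which the proof in [1] relies. Step (d) of that proof treats the block conditions as valid for *all* pairs $x,y$. If (3) is assumed for all pairs in Assumptions 2 and 3, then squaring and summing over $i$ gives Assumption 3′ and allows $L=L_{\max}$. Hence (4) follows.

An advantage of block updates survives the correction. With $\gamma=1/(L_{\max}+2\tau)$ and $t=sb$, the bound (5) equals $2(L_{\max}+2\tau)(L+2\tau)R_0^2/s$. The bound for $s$ full-gradient iterations is $(L+2\tau)^2R_0^2/s$. The block guarantee is therefore the better one whenever $L+2\tau>2(L_{\max}+2\tau)$.

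### B. Necessity of the Corrections

The next result separates the two obstructions to (4).

**Theorem 2.**

*(i) There is an instance satisfying Assumptions 1–3, with $b=2$ and $L=L_{\max}$, in which $\|\mathsf G(x^k)\|^2\ge2$ for every $k$, every sequence of blocks, and every $0<\gamma\le1/(L_{\max}+2\tau)$.*

*(ii) For every $b\ge2$ and $\tau>0$, there is an instance satisfying Assumptions 1, 2, and 3′, with $L_{\max}=1$, $L=b$, and $R_0^2=b$, in which the step-size $\gamma=1/(L_{\max}+2\tau)$ gives*
$$\|\mathsf G(x^0)\|^2=(L+2\tau)^2R_0^2,\qquad\sum_{k=0}^\infty\mathbb E\|\mathsf G(x^k)\|^2=\frac{b(L+2\tau)}{\gamma}R_0^2.\tag{6}$$

The proof is in Appendix B. By part (i), Assumptions 1–3 imply no residual bound that tends to zero.

By part (ii), (4) fails even for nonexpansive denoisers. For example, with $b=2$, $\tau=1/2$, and $t=1$, it reads $18\le16$. As $t\to\infty$, the ratio of the average in (4) to its claimed bound tends to $(b+2\tau)/(1+2\tau)$, so no absolute constant can rescue (4). The same limit shows that $C$ in (5) cannot be taken below $1$ over the full step-size range.

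## V. Conclusion and Future Work

For nonexpansive denoisers, BC-RED has an $O(1/t)$ residual rate at the long step-sizes proposed in [1], and a single descent estimate proves it. The stronger statement printed in [1] does not hold. The best universal constant in (5) lies between $1$ and $2$, and we leave its value open.

## Appendix

Appendices A and B prove Theorems 1 and 2. Appendix C proves the textbook facts that they use, so no result of [1] or of any other work is assumed.

### A. Proof of Theorem 1

The first inequality in (5) holds because a minimum is at most an average. For the second, fix a zero $x^*$ of $\mathsf G$. For $x\in\mathbb R^n$, write
$$e:=x-x^*,\qquad p:=\nabla g(x)-\nabla g(x^*),\qquad q:=\tau e-\tau\big(\mathsf D(x)-\mathsf D(x^*)\big),$$
so that $\mathsf G(x)=\mathsf G(x)-\mathsf G(x^*)=p+q$.

**(a)** Define the potential
$$V(x):=\tau\|e\|^2+g(x)-g(x^*)-\nabla g(x^*)^{\mathsf T}e,$$
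whose gradient is $\nabla V(x)=p+2\tau e$. Convexity, the descent inequality (11), and $L_{\max}+2\tau\le1/\gamma$ give
$$0\le V(x)\le\frac{L+2\tau}{2}\|e\|^2,\qquad\text{each }\nabla_iV\text{ is block }(1/\gamma)\text{-Lipschitz}.\tag{7}$$

**(b)** Convexity gives $p^{\mathsf T}e\ge0$. Assumption 3′ gives $\|\tau e-q\|^2\le\|\tau e\|^2$, that is, $2\tau\,q^{\mathsf T}e\ge\|q\|^2$. Therefore
$$\nabla V(x)^{\mathsf T}\mathsf G(x)=(p+2\tau e)^{\mathsf T}(p+q)\ge\|p\|^2+p^{\mathsf T}q+\|q\|^2\ge\tfrac34\|\mathsf G(x)\|^2,\tag{8}$$
where the last two expressions differ by $\tfrac14\|p-q\|^2$.

**(c)** By (7) and the descent inequality along block $i$,
$$V\big(x-\gamma\mathsf U_i\mathsf G_i(x)\big)\le V(x)-\gamma\,\nabla_iV(x)^{\mathsf T}\mathsf G_i(x)+\frac\gamma2\|\mathsf G_i(x)\|^2 .$$
Averaging over $i$ and using (8), we get
$$\mathbb E\big[V(x^k)\mid x^{k-1}=x\big]\le V(x)-\frac\gamma b\Big(\nabla V(x)^{\mathsf T}\mathsf G(x)-\tfrac12\|\mathsf G(x)\|^2\Big)\le V(x)-\frac{\gamma}{4b}\|\mathsf G(x)\|^2.\tag{9}$$
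Taking expectations, summing over $k$, and using (7) yields
$$\sum_{k=1}^t\mathbb E\|\mathsf G(x^{k-1})\|^2\le\frac{4b}{\gamma}V(x^0)\le\frac{2b(L+2\tau)}{\gamma}R_0^2.\tag{10}$$
This proves (5) with $C=2$.

**(d)** If $\gamma\le1/(L+2\tau)$, take instead $V(x):=\frac{L+2\tau}{2}\|e\|^2$, which also satisfies (7). Proposition 2 gives $L\,p^{\mathsf T}e\ge\|p\|^2$. Combining this with $2\tau\,q^{\mathsf T}e\ge\|q\|^2$ and the Cauchy–Schwarz inequality,
$$\nabla V(x)^{\mathsf T}\mathsf G(x)\ge(L+2\tau)\Big(\frac{\|p\|^2}{L}+\frac{\|q\|^2}{2\tau}\Big)\ge(\|p\|+\|q\|)^2\ge\|\mathsf G(x)\|^2 .$$
Step (c) now holds with $2b$ in place of $4b$, which gives $C=1$. ∎

**Remark.** Step (d) is the standard distance argument of [5]–[7] and is not new. It serves only to recover the exact constant for short steps.

**Remark.** The first inequality in (10) does not involve $L$. In steps (a)–(c), the global constant enters only when $V(x^0)$ is bounded in terms of $R_0$.

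### B. Proof of Theorem 2

**(i)** Take $n=b=2$, $\tau=1$, and
$$g(x)=\tfrac12\|x\|^2,\qquad\mathsf D(x)=(3x_2,\,3x_1),\qquad x^0=(1,1).$$
Assumption 2 holds with $L=L_{\max}=1$, so the admissible step-sizes are $0<\gamma\le1/3$. Assumption 3 holds because $\mathsf D_i$ does not depend on $x_i$. Assumption 1 holds because $\mathsf G(x)=(2x_1-3x_2,\ 2x_2-3x_1)$ vanishes only at $0$.

Let $r:=-\mathsf G(x)$, which equals $(1,1)$ at $x^0$. Updating block $i$ adds $\gamma r_i$ to $x_i$. With $j$ the other index, its effect on $r$ is
$$r_i\mapsto(1-2\gamma)r_i,\qquad r_j\mapsto r_j+3\gamma r_i .$$
Both entries thus stay nonnegative, and their sum never decreases. Hence $\|r\|^2\ge(r_1+r_2)^2/2\ge2$ at every iterate.

**(ii)** Take $n=b$, let $\mathbf 1$ be the all-ones vector, and set
$$g(x)=\tfrac12(\mathbf 1^{\mathsf T}x)^2,\qquad\mathsf D(x)=-x,\qquad x^0=\mathbf 1 .$$
Then $L_{\max}=1$, $L=b$, and $\mathsf D$ is nonexpansive. Also $\mathsf G(x)=Mx$ with $M=\mathbf 1\mathbf 1^{\mathsf T}+2\tau I\succeq2\tau I$. The only zero is $0$, so we may take $R_0^2=b$. The first identity in (6) follows from $Mx^0=(b+2\tau)x^0$.

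Let $V(x)=\frac12x^{\mathsf T}Mx$. Every diagonal entry of $M$ equals $1/\gamma$, so updating block $i$ lowers $V$ by exactly $\frac\gamma2\mathsf G_i(x)^2$. Consequently,
$$\sum_{k=0}^{t-1}\mathbb E\|\mathsf G(x^k)\|^2=\frac{2b}{\gamma}\big(V(x^0)-\mathbb EV(x^t)\big).$$
These partial sums are bounded, so $\mathbb E\|\mathsf G(x^t)\|^2\to0$. Since $0\le4\tau V(x)\le\|Mx\|^2$, we also have $\mathbb EV(x^t)\to0$. Substituting $V(x^0)=\frac12(b+2\tau)R_0^2$ gives the second identity in (6). ∎

### C. Background Material

The following facts are standard; see [12, Lemma 1.2.3 and Theorem 2.1.5] and [9].

**Proposition 1.** *If $\nabla F$ is $\lambda$-Lipschitz, then for all $x$ and $w$,*
$$F(x+w)\le F(x)+\nabla F(x)^{\mathsf T}w+\frac\lambda2\|w\|^2.\tag{11}$$
*If $\nabla_iF$ is block $\lambda$-Lipschitz, then (11) holds for all $w$ supported on block $i$.*

*Proof.* We have
$$F(x+w)-F(x)-\nabla F(x)^{\mathsf T}w=\int_0^1\big(\nabla F(x+sw)-\nabla F(x)\big)^{\mathsf T}w\,ds .$$
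In both cases the integrand is at most $\lambda s\|w\|^2$. ∎

**Proposition 2.** *Let $g$ be convex and differentiable, and let it satisfy (11) for all $x,w$ with some $\lambda>0$. Then $p=\nabla g(x)-\nabla g(y)$ and $e=x-y$ satisfy $\lambda\,p^{\mathsf T}e\ge\|p\|^2$.*

*Proof.* For any $w$, convexity and (11) give
$$g(y)+\nabla g(y)^{\mathsf T}(e-w)\le g(x-w)\le g(x)-\nabla g(x)^{\mathsf T}w+\tfrac\lambda2\|w\|^2,$$
$$g(x)-\nabla g(x)^{\mathsf T}(e-w)\le g(y+w)\le g(y)+\nabla g(y)^{\mathsf T}w+\tfrac\lambda2\|w\|^2 .$$
Adding the two lines gives $p^{\mathsf T}e\ge2p^{\mathsf T}w-\lambda\|w\|^2$. Take $w=p/\lambda$. ∎

**Remark.** Under Assumption 2, convexity and Proposition 1 give
$$g(x+w)\le\frac1b\sum_{i=1}^bg(x+b\,\mathsf U_iw_i)\le g(x)+\nabla g(x)^{\mathsf T}w+\frac{bL_{\max}}2\|w\|^2 .$$
Proposition 2 and the Cauchy–Schwarz inequality then show that $\nabla g$ is $bL_{\max}$-Lipschitz.
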